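# Optimal Sparse Expansions for Matérn Gaussian Processes of Any Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Tuo and Shahrampour write a tensor Markov Gaussian process as a network with independent standard Gaussian weights, in which few features are active at each input. They ask whether this can be done for Matérn covariances. We answer the question for the isotropic Matérn family in every dimension $d$ and for every smoothness $\nu>0$, and we determine the optimal sparsity. Put $D=d$ if $\nu+d/2$ is an integer, and $D=d+1$ otherwise. We prove two results. (1) The process has an exact expansion with independent weights and features supported in cubes. Its truncation to $M$ features per unit volume converges at the Karhunen–Loève rate, and only $O(\log^D M)$ features are active at any input. (2) Every approximation with error $\varepsilon$ by box-supported features needs at least a constant times $\log^D(1/\varepsilon)$ active features. The same exponent is necessary for all supports with regular boundaries. Thus the Markov property saves exactly one logarithm. The construction also covers nonstationary Whittle–Matérn fields, Markov fields with rough coefficients, and deep Matérn processes.

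## 1 Introduction

Deep Gaussian processes (DGPs) are compositions of Gaussian processes (GPs), and are used as surrogates for complex stochastic systems (Damianou and Lawrence, 2013). Training one requires many evaluations of each layer, at inputs that change from sample to sample. It is therefore valuable to represent a layer as

$$\mathcal G(x)=\sum_\lambda Z_\lambda\phi_\lambda(x),\qquad Z_\lambda\ \text{i.i.d. }\mathcal N(0,1),\tag{1}$$

in such a way that an accurate value at any $x$ involves only a few weights.

Ding, Tuo and Shahrampour (2024) achieve this for products of one-dimensional Markov kernels. Only polylogarithmically many of their $M$ features are nonzero at each input. Their construction rests on the fact that one observation separates the past of a Markov process from its future. An isotropic Matérn field in two or more dimensions has no finite separating sets, and for most values of $\nu$ it is not Markov at all. Extending the expansion to Matérn covariances is the first open problem in their paper.

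We solve this problem with matching upper and lower bounds. The governing quantity is

$$D=\begin{cases}d,&\nu+d/2\in\mathbb N,\\ d+1,&\text{otherwise.}\end{cases}\tag{2}$$

The first case is the one in which the field is Markov. Our main result is that the optimal number of active features at accuracy $\varepsilon$ is

$$\Theta\big(\log^D(1/\varepsilon)\big).$$

One exact expansion on all of $\mathbb R^d$ attains this order for every $\varepsilon$, and it also uses the optimal total number of features.

For the upper bound, we realize the process as the trace of a Markov field in dimension $D$ and apply local projections on a sequence of shifted grids. For the lower bound, we use quantitative unique continuation. It shows that each of about $\log(1/\varepsilon)$ length scales requires about $\log^{D-1}(1/\varepsilon)$ active features, and that different scales cannot share them.

Section 2 discusses earlier work and Section 3 introduces the models. Section 4 gives the construction and states the theorems. Section 5 discusses their limits. All proofs are in the Appendix.

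## 2 Literature Review

Exactly sparse expansions go back to the Lévy–Ciesielski construction of Brownian motion. Ding, Tuo and Shahrampour (2024) treat tensor Markov kernels. Zhao, Tuo and Tian (2026) use the $O(\log M)$ active features of the one-dimensional Laplace kernel to accelerate deep models, and note that this kernel offers no control of smoothness. Kernel packets (Chen, Ding and Tuo, 2022; Ding, Tuo and Zou, 2024) give compactly supported bases for one-dimensional state space kernels, including half-integer Matérn kernels, with extensions to sums and products. These constructions do not cover fractional orders or isotropic fields with $d\ge2$.

For general Matérn fields, Bachmayr, Cohen and Migliorati (2018) construct exact wavelet expansions with independent weights. Their features are localized but not compactly supported. Wavelet compression gives fast samplers for whole fields (Harbrecht et al., 2021) and for DGPs (Broukal, Feischl and Osborne, 2026), through iterative operations on the full coefficient vector. Multi-resolution models (Nychka et al., 2015; Katzfuss, 2017) use compactly supported features to approximate a covariance.

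The closest quantitative result is that of Schäfer, Sullivan and Owhadi (2021). They consider Green's functions of integer-order elliptic operators on bounded domains. For $n$ homogeneously distributed points, they compute an $\varepsilon$-accurate Cholesky factor of the covariance matrix with $O(n\log n\log^d(n/\varepsilon))$ nonzero entries. Their theorem excludes fractional orders and whole-space Matérn kernels. Theorem 1 below covers both, and removes a logarithm for their class, although its factor is rectangular. The count $\log^{d+1}$ is also familiar from hierarchical matrices (Hackbusch, 2015), whose blockwise approximations are not of the form (1). We know of no earlier matching lower bound for isotropic Matérn fields.

The proofs borrow several ideas.

- Decomposing a covariance by local Dirichlet projections comes from finite range decompositions (Brydges, Guadagni and Mitter, 2004; Brydges and Talarczyk, 2006). It is also related to multigrid Monte Carlo (Goodman and Sokal, 1989). The additional issue here is how many random variables each local piece needs.
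- The extra dimension is a variant of the extension method of Caffarelli and Silvestre (2007); see Yang (2013) for higher orders.
- The auxiliary Lemma 3 combines the shell iteration of Bebendorf and Hackbusch (2003) and Ma (2023) with a determinant argument from the theory of harmonic functions (Li, 1997; Colding and Minicozzi, 1998).
- Propagating smallness through an extension is a technique from fractional inverse problems (Rüland and Salo, 2020).

## 3 Matérn DGP Models

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend on the model, but not on the scale, location or accuracy. Cubes and boxes are axis-parallel.

### 3.1 Matérn Processes and Their Compositions

Let $\nu,\kappa>0$, $s=\nu+d/2$ and $L=\kappa^2-\Delta$. Up to a variance factor, which plays no role, the Matérn process is the centered GP on $\mathbb R^d$ with covariance operator $L^{-s}$. Its kernel is $k(x,y)=K(x-y)$, where

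$$K(x)=\frac{(4\pi)^{-d/2}}{\Gamma(s)}\int_0^\infty e^{-\kappa^2\tau}\,\tau^{\nu-1}e^{-x\cdot x/(4\tau)}\,d\tau.\tag{3}$$

It is a Markov field exactly when $s$ is an integer (see Lindgren, Rue and Lindström, 2011).

A *Whittle–Matérn process* is defined in the same way with $L=\kappa(x)^2-\nabla\cdot A(x)\nabla$. We assume that $\kappa$ and the symmetric matrix $A$ are uniformly positive and belong to $C_b^\infty$, the smooth functions with all derivatives bounded.

A Matérn DGP is a composition $f=\mathcal G^{(H)}\circ\cdots\circ\mathcal G^{(1)}$ of independent layers. Layer $j$ consists of $W_j$ independent Matérn processes on $\mathbb R^{W_{j-1}}$ with smoothness $\nu_j$.

### 3.2 Active Features

Each feature $\phi_\lambda$ comes with a set $S_\lambda$ outside which it vanishes. It is *active* at $x$ if $x\in S_\lambda$.

Consider finite families of features whose sets $S_\lambda$ are boxes, with i.i.d. standard Gaussian weights coupled to $\mathcal G$ in any way, such that

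$$\sup_{x\in[0,1]^d}\mathbb E\Big|\mathcal G(x)-\sum_\lambda Z_\lambda\phi_\lambda(x)\Big|^2\le\varepsilon^2.\tag{4}$$

Let $N_*(\varepsilon)$ be the least $N$ for which some such family has at most $N$ active features at every point of $[0,1]^d$. The total number of features, their smoothness and the shapes of the boxes are unrestricted.

## 4 Methodology

### 4.1 Markov Lifts

For $D=d$, let $\Omega=\mathbb R^d$ with Lebesgue measure $\mu$. For $D=d+1$, let $\Omega=\mathbb R^d\times(0,\infty)$ with $d\mu=t^b\,dx\,dt$ for some $b\ge0$, and identify $\mathbb R^d$ with $\{t=0\}$. For an integer $m\ge1$ and $E\subset\Omega$, put

$$\|u\|_E^2=\sum_{|\alpha|\le m}\int_E|\partial^\alpha u|^2\,d\mu,$$

and let $H^m(E,\mu)$ be the corresponding Sobolev space. Supports are taken in $\overline\Omega$.

**Definition 1.** A *Markov lift* of a kernel $k$, of dimension $D$ and smoothness $\nu>0$, consists of the following.

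1. A closed subspace $\mathcal H\subset H^m(\Omega,\mu)$ that is stable under multiplication by $C_b^\infty(\mathbb R^D)$.
2. An inner product on $\mathcal H$ whose norm $\|\cdot\|$ is equivalent to $\|\cdot\|_\Omega$. It must be *local*: $\langle u,v\rangle=0$ if the supports of $u$ and $v$ are at positive distance.
3. A bounded linear map $\operatorname{tr}:\mathcal H\to H^{\nu+d/2}(\mathbb R^d)$ with $\operatorname{supp}\operatorname{tr}u\subset\operatorname{supp}u$. The representers $k_x$ of the functionals $u\mapsto\operatorname{tr}u(x)$ must satisfy $\langle k_x,k_y\rangle=k(x,y)$.

**Lemma 1.** (a) *Every Whittle–Matérn kernel has a Markov lift of smoothness $\nu$, with $D$ given by (2).*

(b) *Let $O\subset\mathbb R^d$ be open and $m>d/2$. Give $H_0^m(O)$ any local inner product equivalent to the usual one. Then its reproducing kernel, extended by zero, has a Markov lift with $D=d$ and $\nu=m-d/2$.*

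Part (b) contains the class of Schäfer, Sullivan and Owhadi (2021). It allows coefficients that are only bounded and measurable.

### 4.2 Hierarchical Expansion on Shifted Grids

Write $n\in\mathbb Z$ as $n=(D+1)i+e$ with $0\le e\le D$. Call $i$ the *level* of $n$ and put $h_n=2^{-i}$. Let $\mathcal Q_n$ be the grid of open cubes

$$h_n\Big(z+\tfrac{e}{D+1}(1,\dots,1)+(0,1)^D\Big),\qquad z\in\mathbb Z^D.$$

For $Q\in\mathcal Q_n$, let $\Pi_Q$ be the orthogonal projection onto the closure of $\{u\in\mathcal H:\operatorname{supp}u\subset Q\}$. By locality, different cubes of one grid give orthogonal subspaces. Put

$$\Pi_n=\sum_{Q\in\mathcal Q_n}\Pi_Q,\qquad P_n=I-\Pi_n,\qquad g_n(x)=\lim_{N\to\infty}P_{n+1}P_{n+2}\cdots P_Nk_x.\tag{5}$$

Since $g_{n-1}=P_ng_n$, the covariance telescopes:

$$k(x,y)=\sum_{n\in\mathbb Z}\sum_{Q\in\mathcal Q_n}\langle\Pi_Qg_n(x),\Pi_Qg_n(y)\rangle.\tag{6}$$

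The limits are justified in Appendix B.

Each term of (6) is a positive semidefinite kernel supported near $Q$. The key point is that it has very low numerical rank, because one sweep through the $D+1$ shifted grids of a level removes almost every degree of freedom. Put $n'=n+2D+1$ and $T_n=P_{n'}\cdots P_{n+1}$. We show that $T_n\Pi_Q$ is compact. With its singular values $\sigma_{Q,j}$ and left singular vectors $e_{Q,j}$, the features are

$$\phi_{Q,j}(x)=\sigma_{Q,j}\,\langle g_{n'}(x),e_{Q,j}\rangle.\tag{7}$$

**Theorem 1.** *Let $k$ have a Markov lift of dimension $D$ and smoothness $\nu$. The features (7) are continuous, and each vanishes outside a bounded cube $S_\lambda$. The series (1) converges locally uniformly almost surely and has covariance exactly $k$. Moreover, the index set is the union of nested sets $\Lambda_1\subset\Lambda_2\subset\cdots$ such that, for every $l\ge1$:*

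1. *at most $Cl^D$ features in $\Lambda_l$ are active at any $x\in\mathbb R^d$;*
2. *any unit cube meets $S_\lambda$ for at most $C2^{ld}$ indices $\lambda\in\Lambda_l$;*
3. *$\sum_{\lambda\notin\Lambda_l}|\phi_\lambda(x)|\le C2^{-\nu l}$ for every $x\in\mathbb R^d$.*

*In particular, $\mathcal G_l=\sum_{\lambda\in\Lambda_l}Z_\lambda\phi_\lambda$ satisfies*

$$\sup_{x\in\mathbb R^d}\mathbb E|\mathcal G(x)-\mathcal G_l(x)|^2\le C2^{-2\nu l}.$$

With $M=2^{ld}$, the mean squared error is $O(M^{-2\nu/d})$. For Matérn kernels this rate cannot be improved even by dense features, since the Karhunen–Loève eigenvalues on a cube have order $j^{-1-2\nu/d}$ (Widom, 1963).

For any $n$ points, Theorem 1 gives a matrix $\Phi$ with $O(n\log^D(n/\varepsilon))$ nonzero entries such that $\Phi\Phi^{\top}$ is within $\varepsilon$ of the covariance matrix in Frobenius norm. No assumption on the design is needed.

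In the stationary case, the construction for $\mathcal Q_n$ commutes with translations by $h_n\mathbb Z^d$. The nonzero features in $\Lambda_l$ can then be chosen as translates of $O(l^D)$ fixed templates.

### 4.3 Optimality

Write $B(x,r)$ for a Euclidean ball. Call a measurable set $S\subset\mathbb R^d$ *$\omega$-regular* if

$$\big|\{y\in B(x,r):\operatorname{dist}(y,\partial S)\le\rho\}\big|\le\omega\rho r^{d-1}\quad\text{for all }x\text{ and }0<\rho\le r.\tag{8}$$

Every convex set is $C$-regular. Any set formed from $q$ convex sets by unions, intersections and complements is $Cq$-regular.

The lower bound applies to arbitrary separable approximations of the kernel. It assumes neither symmetry nor positivity.

**Theorem 2.** *Let $K$ be a Matérn kernel, let $D$ be given by (2), and put $J=\log(1/\varepsilon)$. Suppose that finitely many real functions $u_\lambda,v_\lambda$, both vanishing outside $S_\lambda$, satisfy*

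$$\sup_{x,y\in[0,1]^d}\Big|K(x-y)-\sum_\lambda v_\lambda(x)u_\lambda(y)\Big|\le\varepsilon.\tag{9}$$

*Let $\bar N=\sum_\lambda|S_\lambda\cap[0,1]^d|$ be the average number of active terms. For all sufficiently small $\varepsilon$:*

(a) *If the $S_\lambda$ are boxes, then $\bar N\ge cJ^D$.*

(b) *If the $S_\lambda$ are $J^a$-regular for a fixed $a>0$, then $\bar N\ge c_a(J/\log J)^D$.*

By Cauchy–Schwarz, (4) implies (9) with $u_\lambda=v_\lambda=\phi_\lambda$ and error $C\varepsilon$. Theorems 1 and 2(a) therefore give the main result.

**Corollary 1.** *For every Matérn process, as $\varepsilon\to0$,*

$$N_*(\varepsilon)\asymp\begin{cases}\log^{d}(1/\varepsilon),&\nu+d/2\in\mathbb N,\\ \log^{d+1}(1/\varepsilon),&\text{otherwise.}\end{cases}$$

**Example 1.** In low dimensions, the optimal power of the logarithm is as follows.

| | $\nu=\frac12,\frac32,\dots$ | $\nu=1,2,\dots$ | other $\nu$ |
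|---|---|---|---|
| $d=1$ | 1 | 2 | 2 |
| $d=2$ | 3 | 2 | 3 |
| $d=3$ | 3 | 4 | 4 |

A single logarithm is possible only in the top left entry. In the plane, the common half-integer kernels have the same exponent as in three dimensions, while $\nu=1$ and $\nu=2$ are cheaper.

### 4.4 Deep Matérn GPs

Let $\mathcal T_l$ be obtained from a Matérn DGP $f$ by replacing every GP with its truncation $\mathcal G_l$. It is a network with deterministic activations and i.i.d. standard Gaussian weights. Theorem 1 holds on the whole space, so hidden outputs need not be clipped. Let $D_j$ be the exponent (2) for dimension $W_{j-1}$ and smoothness $\nu_j$.

**Theorem 3.** *Fix a Matérn DGP and numbers $0<\alpha_j<\min(\nu_j,1)$. A forward pass through $\mathcal T_l$ activates $O(l^{D_j})$ features in layer $j$, and*

$$\sup_x\big(\mathbb E|f(x)-\mathcal T_l(x)|^2\big)^{1/2}\le C\sum_{j=1}^H2^{-l\nu_j\alpha_{j+1}\cdots\alpha_H}.$$

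*Let $\sigma,\varepsilon\in(0,1/2)$, and suppose that the outputs at any $n$ inputs are observed with independent $\mathcal N(0,\sigma^2I)$ noise. For some $l=O(\log(n/(\sigma\varepsilon)))$, the laws of the observations under $f$ and $\mathcal T_l$ are within $\varepsilon$ in total variation.*

Ding, Tuo and Shahrampour also ask, following Stein (2014), how much a reduced-rank approximation distorts the likelihood. For noisy data, Theorem 3 shows that polylogarithmically many active features make the marginal likelihood accurate in $L^1$.

## 5 Conclusions and Discussion

Every Matérn process has an exact sparse expansion with independent weights. With box supports, the optimal number of active features has order $\log^d(1/\varepsilon)$ in the Markov case and $\log^{d+1}(1/\varepsilon)$ otherwise.

The theorems count features, and their constants depend on the dimension. The features are defined by local elliptic problems and singular value decompositions. We have not bounded the cost of computing them.

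The lower bound concerns stationary kernels and a single layer of features. It does not restrict representations with several linear stages, such as nested multipole bases. We do not know whether the factor $\log J$ in Theorem 2(b) can be removed, or whether completely irregular supports allow a smaller exponent.

# Appendix

## A Markov Lifts

**Proof of Lemma 1.** For (b), extend functions by zero and let $\operatorname{tr}$ be the inclusion.

For (a), elliptic regularity and interpolation show that $\|L^{r/2}v\|_{L^2}$ is an equivalent norm on $H^r(\mathbb R^d)$ for every $r\ge0$. For $r=s$, it is the norm of the reproducing kernel Hilbert space of $k$. For integer $r$, the associated inner product is local, because $L^r$ is a differential operator. If $s$ is an integer, we therefore take $m=s$ and $\operatorname{tr}=I$.

Otherwise, choose an integer $m\ge s+1/2$ and put $b=2(m-s)-1\ge0$. For $\xi>0$, define

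$$E_\xi(g)=\sum_{j=0}^m\xi^{m-j}\int_0^\infty|g^{(j)}(t)|^2t^b\,dt.$$

Let $\chi$ be smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. If $E_1(g)<\infty$, then for small $t$,

$$g(t)=\frac{(-1)^m}{(m-1)!}\int_t^1(r-t)^{m-1}(\chi g)^{(m)}(r)\,dr.$$

Since $2m-2-b=2s-1>-1$, Cauchy–Schwarz shows that $g(0+)$ exists and is a bounded functional of $g$. Hence $c_*=\min\{E_1(g):g(0+)=1\}$ is positive and is attained by some $g_*$. Rescaling $t$ gives

$$E_\xi(g)\ge c_*\xi^s|g(0+)|^2,\tag{10}$$

with equality for $g(t)=g_*(t\sqrt\xi)$.

Give $\mathcal H=H^m(\Omega,\mu)$ the equivalent, local norm

$$\|u\|^2=c_*^{-1}\sum_{j=0}^m\int_0^\infty\|L^{(m-j)/2}\partial_t^ju(\cdot,t)\|_{L^2}^2\,t^b\,dt.$$

The integral formula above also applies to $L^2(\mathbb R^d)$-valued functions. So $\operatorname{tr}u=\lim_{t\to0}u(\cdot,t)$ exists in $L^2$, and $\operatorname{tr}$ does not enlarge supports.

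By (10) and the spectral theorem, $\|u\|\ge\|L^{s/2}\operatorname{tr}u\|_{L^2}$. Equality holds for $u=g_*(t\sqrt L)v$, for any $v\in H^s$. Thus $\operatorname{tr}^*$ is an isometry from the reproducing kernel Hilbert space into $\mathcal H$. Since $k_x=\operatorname{tr}^*k(\cdot,x)$, we obtain $\langle k_x,k_y\rangle=k(x,y)$. ∎

A *cutoff at scale $h$* is a function $\chi\in C_b^\infty$ with $|\partial^\alpha\chi|\le Ch^{-|\alpha|}$ for $|\alpha|\le m$. All $L^2$ norms on subsets of $\Omega$ use $\mu$.

**Lemma 2.** (a) *If $R\subset\Omega$ is a box with sides at most $\eta$ and $\int_Ru\,d\mu=0$, then $\|u\|_{L^2(R)}\le\eta\|\nabla u\|_{L^2(R)}$.*

*Now let $u\in\mathcal H$ be supported in a cube of side $O(h)$.*

(b) *If $\chi$ is a cutoff at scale $h$, and $E$ is $\Omega$ or $\Omega$ minus a cube, then $\|\chi u\|_E\le C\|u\|_E$.*

(c) *We have $\|\operatorname{tr}u\|_\infty\le Ch^\nu\|u\|$.*

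*Proof.* (a) On an interval of length at most $\eta$, with right endpoint $t_1$ and nondecreasing weight $w$,

$$|u(t)-u(t_1)|^2w(t)\le\eta\int_t^{t_1}|u'|^2w.$$

Integration proves the claim in one dimension. Subadditivity of variance under product measures gives the general case.

(b) A line in the first coordinate direction meets $E$ in a line, in two half-lines, or not at all. The weight is constant along it. Integrating from infinity gives $\|\partial^\alpha u\|_{L^2(E)}\le Ch\|\partial_1\partial^\alpha u\|_{L^2(E)}$ for $|\alpha|<m$. Now apply the Leibniz rule.

(c) Put $v=\operatorname{tr}u$. Splitting its Fourier integral at radius $\rho$ gives

$$\|v\|_\infty\le C(\rho h)^d\|v\|_\infty+C\rho^{-\nu}\|v\|_{H^{\nu+d/2}}.$$

Take $\rho=c/h$ with $c$ small. ∎

## B Proof of Theorem 1

In this section, distances are in the maximum norm. Let $F(z,r)$ be the closed cube with center $z$ and half-side $r$. Let $\mathcal H[F]$ consist of the elements of $\mathcal H$ supported in $F$.

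Locality gives $\Pi_Qu=0$ whenever $Q$ misses $\operatorname{supp}u$. Hence

$$\Pi_nu\text{ and }P_nu\text{ are supported within distance }h_n\text{ of }\operatorname{supp}u.\tag{11}$$

Call an operator $A$ *compressible at scale $h$* if it has the following two properties:

- $\|A\|\le Ce^{-ch}$;
- for every integer $p\ge1$, it is within $Ce^{-cp}$ in norm of an operator of rank at most $Cp^{D-1}$.

With new constants, compressibility is preserved by boundedly many sums, by composition with uniformly bounded operators, and by changing $h$ by a bounded factor.

**Lemma 3.** *The map $A:\mathcal H[F(z,r)]\to H^m(\Omega\setminus F(z,2r),\mu)$ that sends $u$ to the restriction of $\Pi_nu$ is compressible at scale $r$, uniformly in $n$, $z$ and $r$.*

*Proof.* Fix $p$ and put $\eta=r/p$. For $0\le j\le p$, let $E_j=\Omega\setminus F(z,r+j\eta)$. For $j\ge1$, let $R_j=E_{j-1}\setminus E_j$. Write $w=\Pi_nu$.

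*One shell.* Choose a cutoff $\chi$ at scale $\eta$ that vanishes on $F(z,r+(j-\frac23)\eta)$ and equals $1$ outside $F(z,r+(j-\frac13)\eta)$. Choose another cutoff $\zeta$ at scale $\eta$, supported in the $j$th shell, that equals $1$ within distance $\eta/6$ of the middle third of that shell.

The range of $\Pi_n$ is stable under multiplication by $\chi$. Thus $\langle w,\chi w\rangle=\langle u,\chi w\rangle=0$ by locality. Using locality again,

$$\|\chi w\|^2=-\langle(1-\chi)w,\chi w\rangle=-\langle\zeta(1-\chi)w,\zeta\chi w\rangle.$$

The Leibniz rule now gives

$$\|w\|_{E_j}^2\le C\sum_{|\alpha|\le m}\big(1+\eta^{-2(m-|\alpha|)}\big)\|\partial^\alpha w\|_{L^2(R_j)}^2.\tag{12}$$

The shell $R_j$ is tiled by at most $Cp^{D-1}$ boxes with sides at most $\eta$. Require $\partial^\alpha w$ to have $\mu$-mean zero on each box, for every $|\alpha|<m$. These are at most $N=\lceil Cp^{D-1}\rceil$ linear conditions on $u$. Under them, Lemma 2(a) bounds the right side of (12) by $C_1\|w\|_{R_j}^2$. Therefore

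$$\|w\|_{E_j}^2\le\theta^2\|w\|_{E_{j-1}}^2,\qquad\theta^2=\frac{C_1}{1+C_1}<1.\tag{13}$$

If $\eta\ge1$, then (13) follows from (12) with no conditions. For $r\ge1$, taking $p=\lfloor r\rfloor$ thus gives $\|A\|\le Ce^{-cr}$. For $r<1$, this bound is immediate.

*All shells.* Return to general $p$. Take a $2N$-dimensional subspace on which $A$ is injective, and fix an orthonormal basis of it. Let $\Gamma_j$ be the positive definite matrix of the form $\|\Pi_nu\|_{E_j}^2$ in this basis.

We have $\Gamma_j\le\Gamma_{j-1}$, and (13) holds on a subspace of dimension at least $N$. The min–max principle gives $\det\Gamma_j\le\theta^{2N}\det\Gamma_{j-1}$. Since $\det\Gamma_0\le C^{2N}$, the least eigenvalue of $\Gamma_p$ is at most $C\theta^p$.

Consequently, every $2N$-dimensional subspace contains a unit vector with $\|Au\|^2\le C\theta^p$. The spectral projection of $A^*A$ on $(C\theta^p,\infty)$ therefore has rank less than $2N$. Composing $A$ with this projection gives the required approximation. ∎

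**Lemma 4.** *If $F$ is a cube of side $O(h_n)$, then the restriction of $T_n$ to $\mathcal H[F]$ is compressible at scale $h_n$.*

*Proof.* The factors of $T_n$ include all $D+1$ projections of the level with mesh $h=h_n/2$. The other factors are contractions and obey (11). It therefore suffices to treat the product over this one level.

Put $r=3^{-D}h/(4D+4)$. By a partition of unity and Lemma 2(b), we may assume that $F=F(z,r)$.

Let $P_q$ be one of the $D+1$ factors, and let $u\in\mathcal H[F(z,\rho)]$ with $r\le\rho\le h$. Take a cutoff $\chi$ at scale $h$ that equals $1$ on $F(z,2\rho)$ and is supported in $F(z,3\rho)$. Write

$$P_qu=(u-\chi\Pi_qu)-(1-\chi)\Pi_qu.$$

By (11) and Lemma 2(b), the first term defines a uniformly bounded map into $\mathcal H[F(z,3\rho)]$. By the same two facts, the second term has norm at most $C\|\Pi_qu\|_{\Omega\setminus F(z,2\rho)}$. It is therefore a bounded operator composed with the map of Lemma 3, and is compressible.

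Thus, up to a compressible operator, each factor enlarges the supporting cube by at most a factor of three.

Each coordinate of $z$ is at distance less than $h/(2D+2)$ from the hyperplanes of at most one of the $D+1$ grids. There are only $D$ coordinates. So some grid has all its hyperplanes at distance at least $h/(2D+2)$ from $z$.

When we reach the factor for that grid, the term not yet known to be compressible is supported in $F(z,3^Dr)$. This cube lies inside a single open cube of the grid, so the factor annihilates the term. Only compressible terms remain. ∎

**Proof of Theorem 1.**

*Fine scales.* We have $\Pi_Qk_x=0$ unless $x\in\overline Q$. In that case, Lemma 2(c) gives $\|\Pi_Qk_x\|\le Ch_n^\nu$. Hence $\|\Pi_nk_x\|\le Ch_n^\nu$.

Successive products in (5) differ by at most $\|\Pi_Nk_x\|$. So the limit exists uniformly in $x$, and

$$\|g_n(x)-k_x\|\le Ch_n^\nu.\tag{14}$$

The map $x\mapsto k_x$ is continuous by Sobolev embedding, and therefore so is $g_n$.

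For $u\in\mathcal H$,

$$\langle g_n(x),u\rangle=\lim_{N\to\infty}\operatorname{tr}(P_N\cdots P_{n+1}u)(x).$$

Since $\sum_{q>n}h_q\le Ch_n$, (11) and Lemma 2(c) give

$$\langle g_n(x),u\rangle=0\quad\text{if }\operatorname{dist}(x,\operatorname{supp}u)>Ch_n,\tag{15}$$

$$|\langle g_n(x),u\rangle|\le Ch_n^\nu\|u\|\quad\text{if }\operatorname{supp}u\text{ has diameter }O(h_n).\tag{16}$$

*Coarse scales.* Let $h_n\ge1$. Take a cutoff $\chi$ at scale $h_n$, with support of diameter $O(h_n)$, that equals $1$ on a sufficiently large cube about $x$. Then $\|\chi u\|\le C\|u\|$ for all $u$. By (15) and the identity $g_n=T_n^*g_{n'}$,

$$\langle g_n(x),u\rangle=\langle g_{n'}(x),T_n\chi u\rangle.$$

Lemma 4 and (16) now give $\|g_n(x)\|\le Ch_n^\nu e^{-ch_n}$. This tends to zero as $n\to-\infty$.

*Exactness.* Since $P_n$ is an orthogonal projection,

$$\langle g_n(x),g_n(y)\rangle-\langle g_{n-1}(x),g_{n-1}(y)\rangle=\langle\Pi_ng_n(x),\Pi_ng_n(y)\rangle.$$

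Summing over $n$, with (14) and the coarse-scale limit, proves (6).

The operator $T_n\Pi_Q$ is compressible by Lemma 4, and in particular compact. Also $\Pi_Qg_n(x)=(T_n\Pi_Q)^*g_{n'}(x)$. The term of (6) indexed by $Q$ therefore equals $\sum_j\phi_{Q,j}(x)\phi_{Q,j}(y)$.

*Supports and sizes.* Each $e_{Q,j}$ with $\sigma_{Q,j}>0$ lies in the range of $T_n\Pi_Q$. By (11) and (15), $\phi_{Q,j}$ vanishes outside a fixed concentric dilate $Q^*$ of $Q$. Discard the cubes with $Q^*\cap\mathbb R^d=\emptyset$, and put $S_{Q,j}=Q^*\cap\mathbb R^d$.

For each $n$, a point of $\mathbb R^d$ lies in at most $C$ of the cubes $Q^*$. A unit cube of $\mathbb R^d$ meets at most $C(1+h_n^{-d})$ of them.

Compressibility gives $\sigma_{Q,j}\le Ce^{-ch_n}$ for all $j$, and $\sigma_{Q,j}\le Ce^{-cp}$ for $j>C_0p^{D-1}$. Put $b_{n,j}=\sup_{Q\in\mathcal Q_n}\|\phi_{Q,j}\|_\infty$. Taking the geometric mean of the two bounds and using (16), we obtain

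$$\sum_jb_{n,j}\le Ch_n^\nu e^{-ch_n},\qquad\sum_{j>C_0p^{D-1}}b_{n,j}\le Ch_n^\nu e^{-cp}.\tag{17}$$

For fixed $n$ and $j$, the expected supremum of $\sum_Q|Z_{Q,j}\phi_{Q,j}|$ over a unit cube is at most $C(1+|n|)^{1/2}b_{n,j}$. This follows from bounded overlap and the usual bound for Gaussian maxima. These quantities are summable by (17). Hence (1) converges locally uniformly almost surely, and its covariance is $k$.

*Truncation.* Choose an integer $a$ with $e^{-ca}\le2^{-\nu-1}$, where $c$ is the constant in (17). Let $\Lambda_l$ contain $(Q,j)$ when the level $i$ of $Q$ satisfies

$$|i|\le l,\qquad j\le C_0\big(a(l-i+1)\big)^{D-1}.$$

These sets are nested and exhaust the nonzero features. (For $D=1$, (17) shows that the features with $j>C_0$ vanish.)

The number of features active at a point is at most

$$C\sum_{|i|\le l}(l-i+1)^{D-1}\le Cl^D.$$

The number meeting a unit cube is at most

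$$C\sum_{|i|\le l}(1+2^{id})(l-i+1)^{D-1}\le C2^{ld}.$$

Finally, (17) bounds $\sum_{\lambda\notin\Lambda_l}|\phi_\lambda(x)|$ by

$$C\sum_{|i|\le l}2^{-i\nu}2^{-(\nu+1)(l-i)}+C\sum_{i>l}2^{-i\nu}+C\sum_{i<-l}2^{-i\nu}e^{-c2^{-i}}\le C2^{-\nu l}.\qquad∎$$

## C Proof of Theorem 2

If there are too few features, then some signed measure $f$ annihilates all the relevant ones, and $K*f$ is small on a large set. We show that such smallness forces $f$ itself to be small. Distances in this section are Euclidean.

### C.1 Recovering a Source from Its Potential

The first lemma is a standard form of propagation of smallness (compare Vessella, 1999). We include its proof.

**Lemma 5.** *Let $O\subset\mathbb C^q$ be open and connected, let $F\subset O$ be compact, and let $\vartheta>0$. There are $C,\gamma>0$ with the following property. If $v$ is holomorphic with $|v|\le1$ on $O$, and $|v|\le\varepsilon$ on a subset of $F\cap\mathbb R^q$ of measure at least $\vartheta$, then $|v|\le C\varepsilon^\gamma$ on $F$.*

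*Proof.* We may assume $\varepsilon,\vartheta\le1$. First let $q=1$, let the subset lie in $[-1,1]$, and suppose that $|v|\le1$ on the disc of radius $R=(4e/\vartheta)^2$.

The closure of the subset contains $N$ points with gaps at least $\vartheta/N$. On the unit disc, the moduli of their Lagrange polynomials sum to at most

$$\sum_{i=0}^{N-1}\frac{(2N/\vartheta)^{N-1}}{i!\,(N-1-i)!}\le R^{N/2}.$$

The Taylor polynomial of degree $N-1$ approximates $v$ there within $2R^{-N}$. Interpolating this polynomial gives $|v|\le2R^{-N}+R^{N/2}(\varepsilon+2R^{-N})$. The least $N\ge1$ with $R^{-N}\le\varepsilon$ yields $|v|\le C\varepsilon^{1/2}$ on the unit disc.

A subset of $[-1,1]^q$ with density $\vartheta$ has slices of density at least $\vartheta/2$ over a set of density at least $\vartheta/2$. Applying the one-variable bound successively gives $|v|\le C\varepsilon^{2^{-q}}$ on the unit polydisc, provided that $|v|\le1$ on a polydisc whose radius depends only on $q$ and $\vartheta$.

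In general, cover $F\cap\mathbb R^q$ by a fine grid. The given subset has density at least $c\vartheta$ in some grid cube, with $c$ independent of the mesh. For a small enough fixed mesh, the preceding bound applies around that cube. Hadamard's three-circles theorem, applied on complex lines along finitely many chains of balls in $O$, then propagates it to $F$. ∎

Embed $\mathbb R^{D-1}\subset\mathbb R^d\subset\mathbb R^D$ by appending zero coordinates. For $z\in\mathbb R^d$, a length $\ell$ and an integer $n\ge1$, define a cluster of $n^{D-1}$ points by

$$Y_z=z+\frac\ell n\{0,\dots,n-1\}^{D-1}.$$

**Lemma 6.** *There are $\delta_0\le1/20$ and $C,\gamma>0$ with the following property. Let $0<\delta\le\delta_0$ and $0<\ell\le\delta/(2\sqrt d)$. Let $f$ be a finitely supported signed measure on $\mathbb R^d$ with*

$$\sum_y|f(y)|=1,\qquad\operatorname{supp}f\cap B(z,4\delta)\subset Y_z.$$

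*Suppose that each connected component of $\{x\in\mathbb R^d:\delta\le|x-z|\le3\delta\}$ contains a set of measure at least $(\delta/\sqrt d)^d$ on which $|K*f|\le\varepsilon$. Then*

$$|f(y)|\le\delta^{-C}(\delta/\ell)^{Cn}\varepsilon^\gamma\qquad\text{for all }y\in Y_z.$$

*Proof.* Translate so that $z=0$. The exponent $\gamma$ may decrease during the proof.

*Step 1: a second-order equation.* Put $\sigma=s-\lceil s\rceil+1\in(0,1]$. Set $\beta=0$ if $D=d$, and $\beta=1-2\sigma\in(-1,1)$ if $D=d+1$. Write $X=(x',t)\in\mathbb R^{D-1}\times\mathbb R$, and define

$$\Delta_\beta=\Delta_X+\frac\beta t\partial_t,\qquad\mathcal L=\kappa^2-\Delta_\beta,$$

$$p_\tau(X)=\tau^{-(D+\beta)/2}e^{-X\cdot X/(4\tau)},\qquad G=\int_0^\infty e^{-\kappa^2\tau}p_\tau\,d\tau.$$

In both cases, $-(D+\beta)/2=\sigma-1-d/2$. So on $\mathbb R^d\setminus\{0\}$, the function $G$ is a positive multiple of the kernel of $L^{-\sigma}$, which is $L^{\lceil s\rceil-1}K$.

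We have $\partial_\tau p_\tau=\Delta_\beta p_\tau$, so $\mathcal LG=0$ away from the origin. As $\tau\to0$, the measures $p_\tau|t|^\beta dX$ converge to a point mass of some size $c_0>0$. Since $\beta>-1$, the operator $\Delta_\beta$ is symmetric for the weight $|t|^\beta$ on smooth functions that are even in $t$. Evenness is not needed when $\beta=0$.

Let $\psi\in C_c^\infty(\mathbb R^D)$ be even in $t$. Integrating the $\tau$-derivative of $e^{-\kappa^2\tau}\int p_\tau(X-y)\psi(X)|t|^\beta dX$ gives

$$\int G(X-y)\,\mathcal L\psi(X)\,|t|^\beta dX=c_0\psi(y),\qquad y\in\mathbb R^d.\tag{18}$$

An even power series in $t$ that is annihilated by $\mathcal L$ is determined by its value $v$ at $t=0$. Comparing coefficients shows that it equals

$$\mathcal Ev(x',t)=\sum_{j\ge0}\frac{t^{2j}(\kappa^2-\Delta_{x'})^jv(x')}{\prod_{i=1}^j2i(2i-1+\beta)}.$$

The denominator is at least $c^j(2j)!$. Suppose that $v$ is holomorphic and bounded by $M$ on a polydisc of radius $R\le1$ about $x'$. Cauchy's estimates give $|(\kappa^2-\Delta_{x'})^jv(x')|\le M(2j)!(C/R)^{2j}$. Hence, for a constant $c_1>0$,

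$$|\mathcal Ev(x',t)|\le2M\qquad\text{for complex }|t|\le c_1R.\tag{19}$$

*Step 2: the potential is small on a full annulus.* Let $\mathcal A_q=\{X\in\mathbb R^q:\delta\le|X|\le3\delta\}$ and $U(X)=\sum_yf(y)G(X-y)$. We claim that

$$|U|\le\delta^{-C}\varepsilon^\gamma\quad\text{on }\mathcal A_D.\tag{20}$$

The annulus $\mathcal A_D$ is at distance at least $\delta/2$ from $\operatorname{supp}f$. On its complex $\delta/8$-neighborhood, we therefore have $\operatorname{Re}\,(X-y)\cdot(X-y)\ge\delta^2/8$ for $y\in\operatorname{supp}f$. Thus $U$ is holomorphic there and bounded by $\delta^{-C}$. Likewise, by (3), $K*f$ is holomorphic and bounded by $K(0)$ on the complex $\delta/8$-neighborhood of $\mathcal A_d$.

Rescale by $\delta$ and apply Lemma 5 to each component of $\mathcal A_d$. This gives $|K*f|\le C\varepsilon^\gamma$ on the $\delta/16$-neighborhood of $\mathcal A_d$ in $\mathbb C^d$. Applying $L^{\lceil s\rceil-1}$ and Cauchy's estimates gives $|U|\le\delta^{-C}\varepsilon^\gamma$ on the $\delta/32$-neighborhood in $\mathbb C^d$. This proves (20) when $D=d$.

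When $D=d+1$, the function $U$ is even in $t$ and satisfies $\mathcal LU=0$ near $\mathcal A_d$. Hence $U=\mathcal E[U(\cdot,0)]$ there. By (19), $|U|\le\delta^{-C}\varepsilon^\gamma$ on a $D$-dimensional ball of radius $c\delta$ inside $\mathcal A_D$. This annulus is connected, so a second application of Lemma 5 proves (20).

*Step 3: testing against a polynomial.* Fix $y\in Y_0$. Let $\pi$ be the tensor Lagrange polynomial on $\mathbb R^{D-1}$ that equals $1$ at $y$ and $0$ at the other points of $Y_0$. For $D=1$, take $\pi=1$. The Lagrange estimate used in Lemma 5 gives $|\pi|\le(C\delta/\ell)^{(D-1)n}$ on any polydisc of radius $O(\delta)$ about the origin.

Put $\Psi=\mathcal E\pi$. Apply (19) with $R=4\delta/c_1$, which is at most $1$ if $\delta_0$ is small. Together with Cauchy's estimates, it gives

$$|\Psi|+\delta|\nabla\Psi|\le(\delta/\ell)^{Cn}\qquad\text{for }|X|\le3\delta.$$

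Let $\chi$ be a smooth radial function that equals $1$ for $|X|\le\delta$ and $0$ for $|X|\ge3\delta$, obtained by rescaling a fixed function. Then

$$\mathcal L(\chi\Psi)=-2\nabla\chi\cdot\nabla\Psi-\Psi\Delta_\beta\chi.$$

This function is supported in $\mathcal A_D$ and bounded by $C\delta^{-2}(\delta/\ell)^{Cn}$. Also, $\chi\Psi$ equals $1$ at $y$ and vanishes on the rest of $\operatorname{supp}f$. By (18),

$$c_0f(y)=\int_{\mathcal A_D}U\,\mathcal L(\chi\Psi)\,|t|^\beta dX.$$

The conclusion follows from (20). ∎

We shall use the following consequence of (9). Let $Y,V\subset[0,1]^d$ with $Y$ finite. Suppose that fewer than $\#Y$ indices $\lambda$ have $S_\lambda$ meeting both $Y$ and $V$. Then some nonzero $f$ on $Y$ satisfies $\sum_yf(y)u_\lambda(y)=0$ for all those indices. After normalization,

$$\sum_y|f(y)|=1\qquad\text{and}\qquad|K*f|\le\varepsilon\ \text{ on }V.\tag{21}$$

### C.2 Box Supports

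Intersect every box with $[0,1]^d$. Let $c_2$ be a small constant and put $n=\lfloor c_2J\rfloor$. For each dyadic $\delta\in[e^{-c_2J},\delta_0]$, put $\ell=\delta/(2\sqrt d)$ and

$$Y=\bigcup_{z\in5\delta\mathbb Z^d\cap[1/4,3/4]^d}Y_z,$$

$$V=\{x\in[0,1]^d:\operatorname{dist}(x_j,5\delta\mathbb Z)\ge2\ell\text{ for all }j\}.$$

Then $\#Y\asymp\ell^{-d}n^{D-1}$. A point of $Y$ and a point of $V$ differ by at least $\ell$ in every coordinate. So a box meeting both sets has all its sides at least $\ell$.

For each center $z$, the set $V$ contains the two cubes $z\pm[\delta/\sqrt d,3\delta/\sqrt d]^d$, which lie in the annulus of Lemma 6. If (21) held, that lemma would apply at every center and give

$$1\le\#Y\,\delta^{-C}C^n\varepsilon^\gamma\le e^{Cc_2J-\gamma J}.$$

This is false when $c_2$ is small.

Let $N(\ell)$ be the number of boxes whose sides are all at least $\ell$. We have shown that $N(\ell)\ge\#Y$, and hence $\ell^dN(\ell)\ge cJ^{D-1}$.

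There are at least $cJ$ admissible scales. A box $S_\lambda$ contributes at most $2|S_\lambda|$ to $\sum_\ell\ell^dN(\ell)$, since its contributions form a geometric series. Therefore

$$2\bar N\ge\sum_\ell\ell^dN(\ell)\ge cJ^D.$$

This proves (a). ∎

### C.3 Regular Supports

Put $P=J^{2D+d+a}$ and $n=\lfloor c_3J/\log J\rfloor$, where $c_3$ is small depending on $a$. Suppose, for a contradiction, that

$$\bar N<2^{-d-3}n^D.$$

Choose $i$ uniformly from $\{1,\dots,n\}$ and, independently, $z_1$ uniformly from $[1/4,3/4]^d$. Put

$$\delta=P^{-2i},\qquad\ell=\frac{\delta}{P\sqrt d},\qquad z_j=z_1+5(j-1)\delta e_1,\qquad Y=\bigcup_{j=1}^nY_{z_j},$$

where $e_1$ is the first coordinate vector. Then $\#Y=n^D$, and each cluster lies within distance $\delta/P$ of its center.

Let $r=5n\delta$. For large $J$, the ball $B=B(z_1,r)$ lies in the unit cube and contains all $n$ annuli. Given $i$, each point of $Y$ has a probability density bounded by $2^d$.

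If $y\in Y_{z_j}\cap S_\lambda$, then at least one of the following holds:

1. $\operatorname{dist}(y,\partial S_\lambda)\le2\delta/P$;
2. $z_j\in S_\lambda$ and $\delta/P<\operatorname{dist}(z_j,\partial S_\lambda)\le P\delta$;
3. $z_1\in S_\lambda$.

Indeed, if the first case fails, then $z_j\in S_\lambda$ and $\operatorname{dist}(z_j,\partial S_\lambda)>\delta/P$. If the second also fails, then $S_\lambda$ contains $B(z_j,P\delta)$, which contains $z_1$.

*There are few sets of types 2 and 3.* The intervals $(\delta/P,P\delta]$ are disjoint for different $i$. For fixed $j$, the expected number of indices of type 2 is therefore at most $2^d\bar N/n$. The expected number of type 3 is at most $2^d\bar N$.

In total, the expectation is at most $2^{d+1}\bar N<n^D/4$. So with probability at least $3/4$, there are fewer than $n^D$ such indices.

*Sets of type 1 cover little of $B$.* Let $E$ be the union of $S_\lambda\cap B$ over all indices of type 1. Since $B\subset B(y,2r)$ for $y\in Y$, Fubini's theorem and (8) give

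$$\begin{aligned}\mathbb E\big[|E|\,\big|\,i\big]&\le2^dn^D\sum_\lambda\int_{S_\lambda\cap[0,1]^d}\big|\{y\in B(x,2r):\operatorname{dist}(y,\partial S_\lambda)\le2\delta/P\}\big|\,dx\\&\le Cn^D\bar N J^a\,\frac\delta P\,(n\delta)^{d-1}\le\frac{C\delta^d}{J}.\end{aligned}$$

Thus $|E|\le4C\delta^d/J$ with probability at least $3/4$.

Fix an outcome where both events occur, and put $V=B\setminus E$. Fewer than $\#Y$ of the sets $S_\lambda$ meet both $Y$ and $V$, so (21) holds. For large $J$, the set $V$ contains at least half of each component of each annulus. Lemma 6 then gives

$$1\le n^D\delta^{-C}(P\sqrt d)^{Cn}\varepsilon^\gamma\le\exp(Cn\log P-\gamma J).$$

Since $n\log P\le c_3(2D+d+a)J$, this is false when $c_3$ is small. Hence $\bar N\ge2^{-d-3}n^D$, which proves (b). ∎

## D Proof of Theorem 3

The count of active features is part of Theorem 1. For the error, we use a layerwise argument like that in the supplement of Ding, Tuo and Shahrampour (2024).

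Let $X$ and $X'$ be the exact and truncated inputs to layer $j$. The pair is independent of that layer, and

$$\mathcal G^{(j)}(X)-\mathcal G_l^{(j)}(X')=\big[\mathcal G^{(j)}(X)-\mathcal G^{(j)}(X')\big]+\big[\mathcal G^{(j)}-\mathcal G_l^{(j)}\big](X').$$

The Matérn spectral density has a finite moment of order $2\alpha_j<2$. Therefore $\mathbb E|\mathcal G^{(j)}(x)-\mathcal G^{(j)}(y)|^2\le C|x-y|^{2\alpha_j}$.

Let $e_j$ be the root mean squared error after layer $j$. Conditioning on $(X,X')$, and using Jensen's inequality and Theorem 1, gives

$$e_j\le Ce_{j-1}^{\alpha_j}+C2^{-\nu_jl},\qquad e_0=0.$$

The stated bound follows by induction, since $t\mapsto t^{\alpha_j}$ is subadditive.

Given the weights, the two observation vectors are Gaussian with the same covariance $\sigma^2I$. Their total variation distance is at most the distance between their means divided by $2\sigma$. Averaging over the weights bounds the distance between the two marginal laws by $C\sqrt n\,2^{-cl}/\sigma$. This is at most $\varepsilon$ for some $l=O(\log(n/(\sigma\varepsilon)))$. ∎
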